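# A Tight 1/log² n Exploration Threshold for Exact-Critic DDPG Equilibria in Chance-Constrained LQG Control above Risk Level Φ̄(√3)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deep deterministic policy gradient (DDPG) algorithm with a linear actor for LQG control, under a bound δ on the long-run probability that a linear function of the state crosses a limit. The critic is exact and undiscounted, and the replay buffer is stationary. The only remaining error comes from the exploration noise, whose covariance at the state is at most κ times that of the process noise. We ask how small κ must be so that, on all plants of order at most n, every equilibrium with violation probability δ costs no more than the best gain for level δ/2. For fixed δ strictly between the Gaussian tail value Φ̄(√3) ≈ 0.0416 and 1/2, the answer is Θ(1/log² n). For fixed δ < Φ̄(√3), a constant independent of n suffices. The negative part is an explicit family of stable single-input plants with a locally attracting equilibrium that meets the constraint exactly and is suboptimal by an arbitrarily large factor. The results concern equilibria and local attraction, not global convergence.

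## I. Introduction

The linear quadratic regulator (LQR) is insensitive to exploration. Noise added to the input changes the state distribution but not the optimal gain, so a learner may collect data with a noisy controller and evaluate a noiseless one. DDPG [2], [3] works in this way.

A chance constraint changes the situation, because the marginal price of variance now depends on the variance itself. Naha and Dey [1] apply both natural policy gradient (NPG) and DDPG to this problem, with an indicator of the risky event in the reward. They state a global optimality result for NPG and leave the theory of DDPG open. They also report that the DDPG results show no clear trend in the Lagrange multiplier. This paper determines how far an optimality guarantee extends to the equilibria of DDPG.

### A. Related Work

Policy gradient methods converge globally for the LQR [4]. For Gaussian noise and a known model, the best linear gain under a linear chance constraint is given by a semidefinite program [5]. Neither result covers an off-policy actor with an indicator reward.

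The off-policy actor update of [6], [2] is known not to be a true gradient. The closest earlier work is by Imani, Graves and White [7], extended in [8]. They give a three-state problem with aliased states on which this update, including its deterministic version, reaches a suboptimal policy. Liu et al. [9] give an example in which the update vanishes on the whole policy class. In these examples the behavior policy is fixed and unrelated to the actor. They leave open what happens when the state is fully observed and the behavior policy is the actor plus a little noise.

We borrow several ideas. A DDPG equilibrium turns out to resemble a consistent plan under non-exponential discounting [10]. Our dimension-free bound is a linear-quadratic counterpart of the cost-ratio bound of Kleinberg, Oren and Raghavan for sophisticated present-biased agents [11, Theorem 2.1]. We use the frequency-domain optimality identity in both directions, following Kalman [12]. Our impulse response is a tapered version of Fejér's bounded polynomials with large partial sums [13, Ch. VIII].

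### B. Our Approach and Contributions

We give DDPG an exact undiscounted critic, exact expectations and a stationary buffer. Its update then prices risk differently at different look-ahead times, and the direction of this distortion reverses at the risk level Φ̄(√3). The contributions are as follows.

1. If κ is at most a constant times 1/log² n, every equilibrium costs no more than the optimum at a slightly tighter risk level. Below Φ̄(√3), the condition on κ does not involve n (Theorem 1).
2. For each δ ∈ (Φ̄(√3), 1/2) and each small κ, we construct plants of order exp(O(κ^(−1/2))) with an arbitrarily costly equilibrium. It is locally attracting for both the actor and the multiplier update (Theorem 2).
3. Hence the order 1/log² n is tight for these δ (Corollary 1). This range contains the risk levels of 10% to 15% prescribed in the experiments of [1].

We do not use the gradient dominance or duality statements of [1].

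### C. Organization

Sections II and III describe the problem and the algorithm. Section IV contains the results and the construction, Section V evaluates a fourth-order example, and Section VI concludes. The longer proofs are in the appendices.

### D. Notations

| Symbol | Description |
|---|---|
| $\bar\Phi$ | Upper tail of the standard normal distribution |
| $\mathbf e_j$, $\mathbf 1$, $\oplus$ | Basis vector, all-ones vector, block-diagonal sum |
| $[U]_t$ | Coefficient of $z^t$ in the series $U(z)$ |
| $U_{\le t}$, $U_{>t}$ | Terms of $U$ of degree at most $t$, and above $t$ |
| $\int$ without limits | Mean over $z=e^{\mathrm i\omega}$, $\omega\in[-\pi,\pi]$ |
| $\langle U,V\rangle$, $\lVert U\rVert$ | $\int U\bar V$ and its norm; Euclidean norm for vectors |

## II. Problem Formulation

Consider the stabilizable system

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad x_k\in\mathbb R^n, \tag{1}$$

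with any number of inputs and iid noise $w_k\sim\mathcal N(0,W)$. The matrices $W,Q,R$ are positive definite. The risky event is $q^Tx_{k+1}\ge\epsilon$, where $q\ne0$ and $\epsilon>0$.

For a stabilizing controller $u_k=-Kx_k$, let $A_K=A-BK$ and $\Sigma_K=W+A_K\Sigma_KA_K^T$. Put $v(K)=q^T\Sigma_Kq$. The average cost and the violation probability are

$$J(K)=\operatorname{tr}\big((Q+K^TRK)\Sigma_K\big),\qquad J_c(K)=h(v(K)),\qquad h(y)=\bar\Phi(\epsilon/\sqrt y). \tag{2}$$

Differentiation gives $h'>0$ and

$$\frac{y\,h''(y)}{h'(y)}=\frac12\Big(\frac{\epsilon^2}{y}-3\Big). \tag{3}$$

Let $J^*(\delta)=\inf\{J(K):J_c(K)\le\delta\}$, taken over stabilizing gains, with $\inf\emptyset=\infty$. Throughout, $\delta=\bar\Phi(a)$ with $a>0$.

### A. Reward Structure

As in [1], the Lagrangian is $\mathcal L=J+\lambda(J_c-\delta)$, and the reward is the negative of

$$\ell_k=x_k^TQx_k+u_k^TRu_k+\lambda\big(\mathbb 1_{\{q^Tx_{k+1}\ge\epsilon\}}-\delta\big).$$

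## III. The DDPG Algorithm under Study

DDPG collects data with $u_k=-Kx_k+\sigma_k$, where the $\sigma_k\sim\mathcal N(0,\Sigma_D)$ are iid. In [1], $\Sigma_D$ is annealed to a positive final value. We say that the *exploration ratio is at most* $\kappa$ if

$$B\Sigma_DB^T\preceq\kappa W. \tag{4}$$

The stationary buffer covariance solves $\Sigma_K^b=W+B\Sigma_DB^T+A_K\Sigma_K^bA_K^T$. Hence $\Sigma_K\preceq\Sigma^b_K\preceq(1+\kappa)\Sigma_K$.

The critic's target uses the noiseless actor. The exact critic is therefore

$$\mathcal Q_K(x,u)=\sum_{k\ge0}\mathrm E\big[\ell_k-\mathcal L\mid x_0=x,\ u_0=u\big],\qquad u_k=-Kx_k\ \ (k\ge1).$$

Up to sign, this is the average-reward Q function of [1]. The mean actor update is

$$K\leftarrow K-\alpha\,\mathcal G(K,\lambda),\qquad \mathcal G(K,\lambda)=-\mathrm E_{x\sim\mathcal N(0,\Sigma_K^b)}\big[\nabla_u\mathcal Q_K(x,-Kx)\,x^T\big]. \tag{5}$$

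An *equilibrium* is a stabilizing $K$ with $\mathcal G(K,\lambda)=0$. It is *attracting* if all eigenvalues of $\partial\mathcal G/\partial K$ have positive real parts. In that case (5) converges to it linearly from nearby gains for every small $\alpha>0$.

## IV. Analytical Results

For a stabilizing $K$, put $q_t=(A_K^T)^tq$ and $g_t=q_{t-1}^TB$. Then $G(z)=\sum_{t\ge1}g_tz^t$ is the closed-loop response of $q^Tx$ to the input. For $t\ge1$, define

$$v_t=v(K)+\sum_{j>t}g_j\Sigma_Dg_j^T,\qquad \mu_t=\lambda h'(v_t),\qquad m_t=\mu_{t+1}-\mu_t. \tag{6}$$

The $v_t$ decrease to $v(K)$, and $v_1\le(1+\kappa)v(K)$.

**Lemma 1.** We have $\mathcal G(K,\lambda)=2E_K\Sigma_K^b$, where

$$E_K=RK-B^T\tilde P_KA_K,\qquad \tilde P_K=\sum_{t\ge1}(A_K^T)^{t-1}\big(Q+K^TRK+\mu_tqq^T\big)A_K^{t-1}. \tag{7}$$

*Proof.* Let $P_K$ be the series in (7) without the terms $\mu_tqq^T$. The quadratic part of $\mathcal Q_K$ depends on $u$ through $u^TRu+(Ax+Bu)^TP_K(Ax+Bu)$. It contributes $2(RK-B^TP_KA_K)\Sigma_K^b$.

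Given $(x_0,u_0)$, the variable $q^Tx_t$ is Gaussian with variance at least $q^TWq$. The $u_0$-gradient of its tail probability is thus uniformly $O(\|g_t\|)$, so we may differentiate term by term.

Take $x_0\sim\mathcal N(0,\Sigma^b_K)$ and $u_0=-K'x_0$. Then $q^Tx_t$ is centered Gaussian, with variance $q_{t-1}^TA_{K'}\Sigma_K^bA_{K'}^Tq_{t-1}$ plus a term free of $K'$. At $K'=K$ this variance is $v_t$. The $t$-th indicator therefore contributes $-2\mu_tB^Tq_{t-1}q_{t-1}^TA_K\Sigma^b_K$. ∎

**Lemma 2.** At an equilibrium $K$, let $H=R+B^T\tilde P_KB$ and $\tilde Q=Q+\mu_1qq^T+\sum_{t\ge1}m_tq_tq_t^T$. For all complex $x,u$,

$$x^*\tilde Qx+u^*Ru+(Ax+Bu)^*\tilde P_K(Ax+Bu)-x^*\tilde P_Kx=(u+Kx)^*H(u+Kx). \tag{8}$$

*Proof.* By (7), $\tilde P_K=\tilde Q+K^TRK+A_K^T\tilde P_KA_K$. Substitute $u=-Kx+\eta$. The cross term is $-2\operatorname{Re}(\eta^*E_Kx)=0$. ∎

**Remark 1.** NPG evaluates the same noisy policy that collects the data, so its gradient has the form (7) with a constant weight $\mu$. Each stationary point is then the LQR gain for $Q+\mu qq^T$, and it minimizes $J+\mu v$. Thus $J(K)=J^*(J_c(K))$ at every stationary point of NPG, for any amount of exploration. This is the benchmark for DDPG.

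### A. Small exploration

**Lemma 3.** Let $U$ be a rational function of degree at most $n$ with $|U|\le1$ on the closed unit disk. For every $t\ge1$, we have $|U_{\le t}|\le\Lambda_n:=3+\log(2n+1)$ on the unit circle.

*Proof.* Spijker's lemma [14] states that $\int|U'|\le n\max_{|z|=1}|U|$ for a rational function of degree at most $n$ without poles on the circle. Hence $|[U]_j|\le n/j$.

Put $k=\lceil t/n\rceil$ and $V=\frac1k\sum_{j=t}^{t+k-1}U_{\le j}$. Then $|V-U_{\le t}|\le(k-1)n/t\le1$. Moreover, $V$ is the convolution of $U$ with the de la Vallée Poussin kernel

$$\frac{\sin(k\omega/2)\sin((2t+k)\omega/2)}{k\sin^2(\omega/2)}.$$

Its modulus is at most $\min\{2t+k,\ \pi/|\omega|,\ \pi^2/(k\omega^2)\}$. Splitting the integral at $\pi/(2t+k)$ and $\pi/k$ gives $|V|\le2+\log(1+2t/k)\le2+\log(2n+1)$. ∎

**Theorem 1.** Assume (4), and let $K$ be an equilibrium for some $\lambda>0$ with $J_c(K)=\delta=\bar\Phi(a)$. Suppose that

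$$\text{(a)}\quad \kappa\le\frac1{4\,(4+\log(2n+1))^2}\qquad\text{or}\qquad\text{(b)}\quad a^2\ge3(1+\kappa).$$

Then

$$J^*(\delta)\le J(K)\le J^*(\delta_\kappa),\qquad \delta_\kappa=\bar\Phi\big(a\,e^{\kappa\max\{2,\,a^2/4\}}\big).$$

*Proof.* See Appendix I. ∎

Thus no gain that is cheaper than $K$ can be appreciably safer. Apart from the order $n$ in (a), no property of the plant enters the bound.

### B. An arbitrarily costly equilibrium

We build a plant on which a constant input has no steady-state effect on $q^Tx$, that is, $\sum g_t=0$. DDPG sees the weighted sum $\sum\mu_tg_t$ instead, which is nonzero. It therefore spends control effort against a slow disturbance whose effect on the risk it cannot change.

Take a real polynomial $G=\sum_{t=1}^dg_tz^t$ with $G(1)=0$, and numbers $\tau_0,\kappa,\lambda_0>0$. Set

$$\bar v=\|G\|^2+\tau_0^2,\qquad \epsilon=a\sqrt{\bar v},\qquad v_t=\bar v+\kappa\|G_{>t}\|^2.$$

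Let $\mu_t=\lambda_0h'(v_t)$ and $m_t=\mu_{t+1}-\mu_t$, and define

$$\Xi(\omega)=\sum_{t=1}^{d-1}m_t\big(G_{>t}(1)^2-|G_{>t}(e^{\mathrm i\omega})|^2\big). \tag{9}$$

Suppose that

$$\Xi\ge\mu_1|G|^2\quad\text{on the unit circle.} \tag{10}$$

By the Fejér–Riesz theorem, $\Xi-\mu_1|G|^2=|\Psi|^2$ for a real polynomial $\Psi=\sum_{t=1}^d\psi_tz^t$. Evaluation at $\omega=0$ gives $\Psi(1)=0$.

Let $S$ be the shift on $\mathbb R^d$, with $S\mathbf e_j=\mathbf e_{j+1}$ and $S\mathbf e_d=0$. For $0<\rho\le1$, $0<r<1$ and small $\nu>0$, define a plant with state $x=(\xi,\theta)\in\mathbb R^d\times\mathbb R$ by

$$\begin{gathered}A=\begin{bmatrix}S&\beta\mathbf e_1\\0&r\end{bmatrix},\qquad B=\begin{bmatrix}\mathbf e_1\\0\end{bmatrix},\qquad q=\begin{bmatrix}g\\ \tau\end{bmatrix},\qquad R=\rho,\qquad \Sigma_D=\kappa,\\ W=(\mathbf e_1\mathbf e_1^T+\nu I)\oplus(1-r^2),\qquad Q=(\psi\psi^T\oplus0)+\nu I,\\ \tau=\Big(\tau_0^2-\nu\sum_t t\,g_t^2\Big)^{1/2},\qquad \beta=\frac\tau\rho\sum_t\mu_tg_tr^t.\end{gathered} \tag{11}$$

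This plant is open-loop stable and satisfies (4).

**Lemma 4.** The gain $K_0=(0,\beta)$ is an equilibrium of (11) for $\lambda_0$. It has $J_c(K_0)=\delta$ and $J(K_0)\ge\rho\beta^2$.

*Proof.* We have $A_{K_0}=S\oplus r$ and $\Sigma_{K_0}=\operatorname{diag}(1+\nu t)_{t\le d}\oplus1$. This gives the cost bound and $v(K_0)=\bar v$. It also shows that (6) reproduces the weights chosen above.

The function $|\Psi|^2+\mu_1|G|^2+\sum m_t|G_{>t}|^2$ is constant on the circle. Since $\mu_t=\mu_1+\sum_{i<t}m_i$, its Fourier coefficients give

$$\sum_t\big(\psi_t\psi_{t+j}+\mu_tg_tg_{t+j}\big)=0,\qquad j\ge1. \tag{12}$$

By (7), the left side is $-E_{K_0}\mathbf e_j$ for $j\le d$. Finally, $E_{K_0}\mathbf e_{d+1}=\rho\beta-\tau\sum\mu_tg_tr^t=0$. ∎

The cost $\rho\beta^2$ grows like $1/\rho$ as the input becomes cheap. The difficulty is to satisfy (10) and to make $K_0$ attracting, because $\sum m_t$ is only of order $\kappa\mu_1$. The next lemma supplies a suitable $G$.

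**Lemma 5.** There are absolute constants $c,C,L_0>0$ with the following property. Let $1\le s\le L$ be integers with $L\ge L_0$, and put $N_0=2^L$, $N=4^L$ and $d=2N$. There is a real polynomial $G=\sum_{t=1}^dg_tz^t$ with $G(1)=0$ such that:

1. On the circle, $|G|\le C$, $|G_{>t}|\le CL$ and $|\operatorname{Re}(G_{>t}\bar G)|\le C$ for all $t\ge1$.
2. $1/N_0\le\|G\|^2\le C/N_0$, and $\|(1-z^j)G\|^2\le Cj/N_0^2$ for all $j\ge1$.
3. For any weights with $\frac14g_{t+1}^2\le m_t\|G\|^2\le2g_{t+1}^2$, we have $\sum m_tG_{>t}(1)>0$, and the function (9) satisfies
$$\Xi(\omega)\ge c\,\frac{L^2}{s}\,|G(e^{\mathrm i\omega})|^2+c\,s\min\{1,N|\omega|\}^2 .$$

*Proof.* See Appendix II. ∎

**Theorem 2.** Fix $\delta\in(\bar\Phi(\sqrt3),1/2)$. There are $\kappa_0,C_0>0$, depending only on $\delta$, with the following property. For every $0<\kappa\le\kappa_0$ and $M\ge1$, there is an open-loop stable single-input instance of order $n\le\exp(C_0/\sqrt\kappa)$ satisfying (4). It has a multiplier $\lambda_0>0$ and an equilibrium $K_0$ such that:

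1. $J_c(K_0)=\delta$ and $J(K_0)\ge M\,J^*(e^{-1/\kappa})\ge M\,J^*(\delta)$.
2. $K_0$ is attracting.
3. Along the branch of equilibria $K(\lambda)$ through $K_0$, we have $\frac{d}{d\lambda}J_c(K(\lambda))<0$ at $\lambda_0$.

*Proof.* See Appendix III. ∎

**Remark 2.** By part 3, the multiplier update $\lambda\leftarrow\lambda+\alpha_i(J_c(K(\lambda))-\delta)$ of [1] converges to $\lambda_0$ from nearby values, for small steps with $\sum\alpha_i=\infty$. Near $(K_0,\lambda_0)$, therefore, the actor converges, a larger multiplier lowers the risk, and the constraint is met with equality. Yet another gain is both far cheaper and far safer.

**Remark 3.** Discounting the critic multiplies the terms of (7) by powers of the discount factor. By the implicit function theorem, a nearby attracting equilibrium persists for all discount factors close enough to one.

### C. The exploration threshold

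Call $\kappa$ *admissible* if $J(K)\le J^*(\delta/2)$ for every equilibrium with $\lambda>0$ and $J_c(K)=\delta$, on every instance of order at most $n$ satisfying (4). Let $\kappa^*(n,\delta)$ be the supremum of the admissible values.

**Corollary 1.** For fixed $\delta\in(\bar\Phi(\sqrt3),1/2)$, we have $\kappa^*(n,\delta)=\Theta(1/\log^2n)$ as $n\to\infty$. For fixed $\delta\in(0,\bar\Phi(\sqrt3))$, we have $\inf_n\kappa^*(n,\delta)>0$.

*Proof.* For $\kappa$ below a constant depending on $\delta$, we have $\delta_\kappa\ge\delta/2$. Theorem 1 then gives both lower bounds. For the upper bound, apply Theorem 2 with $M=2$ and $\kappa=(C_0/\log n)^2$, noting that $e^{-1/\kappa}\le\delta/2$ for large $n$. ∎

The same proof applies if $\delta/2$ is replaced by any fixed level in $(0,\delta)$, if a constant factor is allowed in the cost, or if only attracting equilibria are counted.

## V. Numerical Results

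With large exploration, the construction works in low dimension. The following numbers are evaluations of closed-form expressions, not simulations.

Take $G=-4z+3z^2+z^3$, $\tau_0=\rho=1$, $\delta=0.1$ and $\kappa=500$, so that $n=4$. For comparison, the experiments in [1] start with exploration variance 5 against a smallest noise variance of 0.01. Choose $\lambda_0$ so that $\mu_1=1$. Then $\mu_2\approx28.4$ and $\mu_3\approx1.12\times10^3$, and (10) holds because

$$\Xi-\mu_1|G|^2=|1-z|^2\big(3m_1-|4+z|^2\big),\qquad 3m_1\approx82>25.$$

In the limit $(r,\nu)\to(1,0)$, the form (21) in Appendix III has the approximate matrix

$$10^3\begin{bmatrix}0.69&-0.01&0\\3.88&1.53&0\\-4.49&2.95&1.53\end{bmatrix}.$$

Its eigenvalues are positive, so $K_0$ is attracting. By (20), both $K_0$ and the zero gain have violation probability 10% in this limit. The zero gain costs about $138$, while $K_0$ costs about $1.45\times10^6$.

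## VI. Conclusion

For exact-critic DDPG with a linear actor, the worst-case admissible exploration ratio has order $1/\log^2n$ at risk levels in $(\bar\Phi(\sqrt3),1/2)$. It is bounded below independently of $n$ at each lower risk level. Evaluating the same noisy policy that collects the data removes the bias.

The plants in Theorem 2 are ill-conditioned, and their constants are not optimized. We have not determined the threshold at $\delta=\bar\Phi(\sqrt3)$ itself, or whether (5) converges globally under the hypotheses of Theorem 1.

## Appendix I. Proof of Theorem 1

Only the upper bound needs proof. Let $K'$ be stabilizing with $J_c(K')\le\delta_\kappa$. Write $v=v(K)$ and $v'=v(K')$, so that

$$v'\le v\,e^{-\kappa\max\{4,\,a^2/2\}}. \tag{13}$$

Let $m_+$ and $m_-$ be the sums of the positive and negative parts of the $m_t$. Let $x_k$ be the stationary process under $K'$, and put $\eta_k=(K-K')x_k$ and $\Delta^2=\mathrm E[\eta_k^TH\eta_k]$. Taking expectations in (8) gives

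$$J(K')+\mu_1v'+\sum_tm_t\,q_t^T\Sigma_{K'}q_t=\operatorname{tr}(\tilde P_KW)+\Delta^2.$$

Subtract the same identity for $K'=K$, and use $0\le q_t^T\Sigma_Kq_t\le v$. This yields

$$J(K')-J(K)\ge\Delta^2+(\mu_1-m_-)v-\mu_1v'-m_+\sup_tq_t^T\Sigma_{K'}q_t. \tag{14}$$

*Case (b).* By (3), $h'$ is nondecreasing on $[v,(1+\kappa)v]$. Hence $m_+=0$ and $\mu_1-m_-=\lambda h'(v)$. Also by (3), $\mu_1\le(1+\kappa)^{a^2/2}\lambda h'(v)$. Now (13) and (14) give $J(K')\ge J(K)$.

*Case (a), when (b) fails.* Here $a^2<6$, so $|yh''(y)|\le\frac32h'(y)$ for $y\ge v$. Thus $h'(y)\le h'(v_1)(v_1/y)^{3/2}$ on $[v,v_1]$, and

$$m_++m_-\le\lambda\int_v^{v_1}|h''(y)|\,dy\le\mu_1\big((1+\kappa)^{3/2}-1\big)\le2\kappa\mu_1. \tag{15}$$

Let $\gamma=\max_{|z|=1}\|G(z)H^{-1/2}\|$ and $\Lambda=\Lambda_n$. Apply Lemma 3 to $GH^{-1/2}\zeta$ for each complex unit vector $\zeta$. On the circle, this gives

$$\|G_{\le t}H^{-1/2}\|\le\Lambda\gamma,\qquad \|G_{>t}H^{-1/2}\|\le(1+\Lambda)\gamma.$$

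For $|z|=1$, put $x=z(I-zA_K)^{-1}B\eta$ and $u=-Kx+\eta$ in (8). Then $Ax+Bu=x/z$ and $q_t^Tx=z^{-t}G_{>t}(z)\eta$, so

$$\eta^*H\eta\ge\mu_1|G(z)\eta|^2+\sum_tm_t|G_{>t}(z)\eta|^2.$$

Choosing $z$ and $\eta$ to attain $\gamma$ gives $\gamma^2(\mu_1-m_-(1+\Lambda)^2)\le1$. By (15) and (a),

$$2m_+\Lambda^2+m_-(1+\Lambda)^2\le4\kappa(1+\Lambda)^2\mu_1\le\mu_1.$$

These two inequalities imply $2m_+\Lambda^2\gamma^2\le1$.

Next, $x_{k+1}=A_Kx_k+B\eta_k+w_k$. Hence $q^Tx_t-\sum_{j=1}^tg_j\eta_{t-j}$ equals $q_t^Tx_0$ plus a centered variable independent of $x_0$. The sum over $j$ is the output of the filter $G_{\le t}H^{-1/2}$ driven by the stationary process $H^{1/2}\eta_k$. Its mean square is therefore at most $\Lambda^2\gamma^2\Delta^2$, and

$$q_t^T\Sigma_{K'}q_t\le2v'+2\Lambda^2\gamma^2\Delta^2.$$

Substitution in (14) gives $J(K')-J(K)\ge(\mu_1-m_-)v-(\mu_1+2m_+)v'$. By (15) and $4\kappa\le1$, we have $\mu_1+2m_+\le(1+4\kappa)(\mu_1-m_-)$. With (13), this proves $J(K')\ge J(K)$. ∎

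## Appendix II. Proof of Lemma 5

The absolute constants $c,C$ may change from line to line. For $0\le l\le L$, let $N_l=2^{L+l}$ and $p_l=(s+L-l)/L\in(0,2]$. For $1\le j\le N$, define

$$b_j=\sum_{l:\,N_l\ge j}\frac{p_l}{N_l},\qquad g_{N+j}=b_j,\qquad g_{N+1-j}=-b_j.$$

Thus $g$ is a sum of $L+1$ antisymmetric step sequences, and $G(1)=0$.

*Part 2.* The $l$-th step sequence has norm $p_l\sqrt{2/N_l}$, so $\|G\|^2\le C/N_0$. The lower bound follows from $b_j\ge1/N_0$ for $j\le N_0$. A shift by $j$ changes the $l$-th sequence in at most $3j$ positions, each by at most $4/N_l$. Summing the resulting norms gives the last bound.

*Part 1.* We have $|G_{>t}|\le2\sum p_l\le CL$. For the other bounds, symmetry lets us take $0<\omega\le\pi$. Put $\omega_j=(j-\frac12)\omega$. For $1\le t<d$ and $i=|t-N|$,

$$z^{-N-1/2}G=2\mathrm i\sum_jb_j\sin\omega_j,\qquad z^{-N-1/2}G_{>t}=X_i(\omega)+\mathrm iY_t(\omega),$$

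where $X_i(\omega)=\sum_{j>i}b_j\cos\omega_j$. For $t\ge N$, $Y_t=\sum_{j>i}b_j\sin\omega_j$. For $t<N$, $Y_t=\sum_jb_j\sin\omega_j+\sum_{j\le i}b_j\sin\omega_j$.

A sum of $e^{\mathrm i\omega_j}$ over consecutive $j\le N_l$ has modulus at most $\pi/\omega$. Its imaginary part also has modulus at most $N_l^2\omega$. Therefore

$$|G|,\ |Y_t|\le2Z,\qquad Z(\omega):=\sum_lp_l\min\Big\{N_l\omega,\frac{\pi}{N_l\omega}\Big\}\le C. \tag{16}$$

Since $|\operatorname{Re}(G_{>t}\bar G)|=|G|\,|Y_t|$, part 1 follows.

*Part 3.* Put $\chi(\omega)=\sum_lp_l\min\{1,N_l\omega\}^2$. We first show that

$$LZ^2\le Cs\chi. \tag{17}$$

If $N\omega\le1$, then $Z\le4sN\omega/L$ and $\chi\ge s(N\omega)^2/L$, which suffices.

Otherwise, let $l_*$ be the least index with $N_{l_*}\omega>1$, and put $k=L-l_*$. The minimum in (16) is at most $\pi2^{-|l-l_*|}$, and $p_l\le p_{l_*}(1+|l-l_*|)$. Hence $Z\le C(s+k)/L$. On the other hand,

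$$L\chi\ge\sum_{j=0}^k(s+j)\ge\frac{(k+1)(s+k)}2\ge\frac{(s+k)^2}{2s}.$$

This proves (17).

Call $t$ *central* if $N\le t<N+N_0/2$. For these indices $g_{t+1}\ge1/N_0$, so by part 2 their weights $m_t$ sum to at least $c$. The sum of all the weights is at most 2. For central $t$ we need three estimates.

First, $X_i(0)\ge\frac12\sum p_l\ge L/4$. Since $G_{>t}(1)=X_i(0)\ge0$ for every $t$, this already gives $\sum m_tG_{>t}(1)>0$.

Second, $X_i(\omega)\ge-8$. Indeed, scale $l$ contributes a nonnegative amount if $N_l\omega\le\pi/2$, and at least $-2\pi/(N_l\omega)$ otherwise.

Third, $X_i(0)-X_i(\omega)\ge c\chi$. It is enough to show that the mean of $1-\cos\omega_j$ over $N_l/2<j\le N_l$ is at least $c\min\{1,N_l\omega\}^2$. If $N_l\omega\le\pi$, use $1-\cos y\ge2y^2/\pi^2$ on $[0,\pi]$. Otherwise, the mean of the cosines has modulus at most

$$\frac{|\sin(N_l\omega/4)|}{(N_l/2)\sin(\omega/2)}.$$

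This is at most $1/2$ if $N_l\omega\ge4\pi$. In the remaining range it tends uniformly, as $L\to\infty$, to $\sin y/y\le0.91$, where $y=N_l\omega/4\in[\pi/4,\pi]$.

For large $L$, the three estimates give $X_i(0)^2-X_i(\omega)^2\ge cL\chi$ at central indices. At all other indices this difference is nonnegative. By (16), (17) and $s\le L$,

$$\Xi\ge cL\chi-8Z^2\ge(cL-C)\chi\ge\tfrac c2L\chi.$$

Finally, $L\chi\ge cL^2|G|^2/s$ by (16) and (17), and the term $l=L$ gives $L\chi\ge s\min\{1,N\omega\}^2$. ∎

## Appendix III. Proof of Theorem 2

Here $c$, $C$ and the constants in $O(\cdot)$ depend only on $\delta$. In particular, they do not depend on $s,L,\kappa,\rho$. The integer $s$ is fixed in Step 4, and $\kappa_0$ is chosen afterwards.

**Step 1: Parameters.** Let $L=\lceil C_1\sqrt{s/\kappa}\rceil$, and take $G$ from Lemma 5. Put $\tau_0=1/N_0$, so that $\|G\|^2\le\bar v\le2\|G\|^2$. Since $a^2<3$, (3) gives $h''(\bar v)<0$. Set $\lambda_0=-1/(\kappa\bar vh''(\bar v))$.

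The function $y\mapsto h(y\bar v)$ depends only on $\delta$. Hence, on $[\bar v,(1+\kappa)\bar v]$,

$$\lambda_0h''=-\frac{1+O(\kappa)}{\kappa\bar v},\qquad \lambda_0h'=\frac{2+O(\kappa)}{(3-a^2)\kappa}. \tag{18}$$

Since $v_t-v_{t+1}=\kappa g_{t+1}^2$, we get $m_t=(1+O(\kappa))g_{t+1}^2/\bar v$. Thus part 3 of Lemma 5 applies for small $\kappa$. For a large enough $C_1=C_1(\delta)$, it gives

$$\Xi\ge(\mu_1+2/\kappa)|G|^2+cs\min\{1,N|\omega|\}^2. \tag{19}$$

In particular (10) holds, and Lemma 4 provides the equilibrium $K_0$. The order of the plant is $2\cdot4^L+1\le\exp(C_0/\sqrt\kappa)$.

**Step 2: The limit $(r,\nu)\to(1,0)$.** Fix $\rho$. Write $K=(f,\phi)$ with $S-\mathbf e_1f$ stable, and put

$$F=\sum_{j=1}^df_jz^j,\qquad G^f=\frac G{1+F},\qquad \Psi^f=\frac\Psi{1+F}.$$

The quantities $\Sigma_K,\Sigma_K^b,E_K$ and their first derivatives in $(K,\lambda)$ extend continuously to $(r,\nu)=(1,0)$. Indeed, $\theta$ always has variance one. The other covariance blocks solve linear equations that remain nonsingular at $r=1$, because $S-\mathbf e_1f$ is stable. In the series for $E_K$, the factor $A_K^{t-1}B$ and its derivatives decay geometrically. The other factors and their derivatives grow at most polynomially, uniformly for $r\le1$.

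It therefore suffices to prove the remaining claims, with strict inequalities, at $(1,0)$. They then hold for some $r<1$ and $\nu>0$, where Lemma 4 still gives an exact equilibrium with $J_c=\delta$.

In the limit, $\theta$ is a standard normal variable that is constant in time. Its contribution to $\xi$ is $\frac{\beta-\phi}{1+F(1)}\theta\mathbf 1$. Since $g^T\mathbf 1=\psi^T\mathbf 1=0$,

$$v(K)=\|G^f\|^2+\tau_0^2,\qquad J(K)=\|\Psi^f\|^2+\rho\Big\|\frac F{1+F}\Big\|^2+\rho\Big(\frac{\phi+\beta F(1)}{1+F(1)}\Big)^2. \tag{20}$$

**Step 3: The cost.** In the limit, $\rho\beta=\tau_0\sum m_tG_{>t}(1)$. This is positive and independent of $\rho$, so $J(K_0)\to\infty$ as $\rho\to0$.

Consider the noiseless register $(S,\mathbf e_1)$ started at $\mathbf e_1$. The input sequence $(-1,0,0,\dots)$ produces outputs $g^T\xi_k$ of total energy $\|(1-z)G\|^2\le C/N_0^2$. An LQR gain is optimal among all input sequences. Hence, for small $\varepsilon>0$, the LQR gain $\hat f$ for the weights $(gg^T+\varepsilon I,\varepsilon)$ has $\|G^{\hat f}\|^2\le2C/N_0^2$. This gain is stabilizing and does not depend on $\rho$.

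Put $K'=(\hat f,-\beta\hat F(1))$. By (20), $J(K')$ stays bounded as $\rho\to0$, and $v(K')\le C\bar v/N_0$. Thus

$$J_c(K')\le\exp(-c2^L)<e^{-1/\kappa}<\delta$$

for small $\kappa$. Choosing $\rho$ with $J(K_0)>MJ(K')$ proves part 1.

**Step 4: Attraction.** By (20), the weights at $K$ are

$$\mu_t^f=\lambda h'\big(\|G^f\|^2+\tau_0^2+\kappa\|G^f_{>t}\|^2\big),$$

and they do not depend on $\phi$. Define

$$\Gamma_j(f,\lambda)=\sum_t\big([\Psi^f]_t[\Psi^f]_{t+j}+\mu^f_t[G^f]_t[G^f]_{t+j}\big).$$

For $j\le d$, (7) gives $E_KA_K^{j-1}B=\rho f_j-\Gamma_j$ up to terms of second order in $f$. We have $E_{K_0}=0$ and $A_{K_0}^{j-1}B=\mathbf e_j$. Hence $E_K\mathbf e_j$ and $\rho f_j-\Gamma_j$ have the same first derivatives at $(K_0,\lambda_0)$.

At $f=0$ and $\lambda=\lambda_0$, we have $A_K^t\mathbf e_{d+1}=\mathbf e_{d+1}+(\beta-\phi)\sum_{j\le t}\mathbf e_j$ for $t\le d$. Therefore

$$E_K\mathbf e_{d+1}=(\phi-\beta)\Big(\rho+\sum_t\sum_{j\le t}(\psi_t\psi_j+\mu_tg_tg_j)\Big)=\rho(\phi-\beta).$$

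For the last equality, $G(1)=\Psi(1)=0$ turns the inner sum into minus the sum over $j>t$, and (12) applies.

Since $\Sigma^b_{K_0}=(1+\kappa)I\oplus1$, the Jacobian of $\mathcal G$ is block triangular. Its diagonal blocks are $2\rho$ and $2(1+\kappa)$ times the matrix of the bilinear form

$$\mathfrak b(f,\tilde f)=\rho\langle F,\tilde F\rangle+\frac d{d\varepsilon}\Big|_{0}\sum_j\tilde f_j\,\Gamma_j(-\varepsilon f,\lambda_0).$$

It remains to show that $\mathfrak b(f,f)>0$ for $f\ne0$.

Along $-\varepsilon f$, the derivatives of $G$ and $\Psi$ are $GF$ and $\Psi F$. Multiplying each coefficient $[U]_t$ by $\mu_t$ maps a series $U$ to $\mu_1U+\sum m_tU_{>t}$. Using $|\Psi|^2+\mu_1|G|^2=\Xi$, the product rule gives

$$\begin{aligned}\mathfrak b(f,\tilde f)={}&\rho\langle F,\tilde F\rangle+2\int\Xi\operatorname{Re}F\operatorname{Re}\tilde F+\sum_tm_t\int G_{>t}\bar G\,\tilde F\bar F\\&+\sum_tm_t\big\langle(GF)_{>t},\,G\overline{\tilde F}\big\rangle+\sum_t\dot\mu_t\,g_t\big[G\overline{\tilde F}\big]_t,\end{aligned} \tag{21}$$

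where

$$\dot\mu_t=2\lambda_0h''(v_t)\big(D(f)+\kappa\langle G_{>t},GF\rangle\big),\qquad D(f)=\langle G,GF\rangle=\int|G|^2\operatorname{Re}F.$$

By (18) and $|G|\le C$,

$$\dot\mu_t=-\frac{2D(f)}{\kappa\bar v}+O\big(\|f\|/\|G\|\big).$$

The last term of (21) is thus $-2D(f)D(\tilde f)/(\kappa\bar v)+O(\|f\|\|\tilde f\|)$. The first and fourth terms are $O(\|f\|\|\tilde f\|)$. The third term is $O(L\|f\|\|\tilde f\|)$ in general. When $\tilde f=f$, it involves only $\operatorname{Re}(G_{>t}\bar G)$, so it is $O(\|f\|^2)$ by Lemma 5.

Let $\mathcal E(f)=\int\Xi\,(\operatorname{Re}F)^2$. The Cauchy–Schwarz inequality and (19) give $2D(f)^2/(\kappa\bar v)\le\mathcal E(f)$. Hence

$$\mathfrak b(f,f)\ge\mathcal E(f)-C\|f\|^2.$$

We have $\int(\operatorname{Re}F)^2=\|f\|^2/2$ and $|F|^2\le2N\|f\|^2$. The arc $|\omega|\le1/(4N)$ therefore contributes at most $\|f\|^2/4$ to this integral. Applying (19) outside the arc gives $\mathcal E(f)\ge cs\|f\|^2$.

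Now fix $s=s(\delta)$ so large that

$$\mathfrak b(f,f)\ge\tfrac12\mathcal E(f)\ge\|f\|^2. \tag{22}$$

This proves part 2. Since $\Xi\le CL^2$, the same estimates also give

$$|\mathfrak b(f,\tilde f)|\le CL\,\mathcal E(f)^{1/2}\|\tilde f\|. \tag{23}$$

**Step 5: The multiplier.** The Jacobian is nonsingular, so the branch $K(\lambda)$ exists. Let $f$ now denote the first $d$ entries of $\lambda_0\,dK/d\lambda$ at $\lambda_0$. By (20), $\lambda_0\,dv/d\lambda=-2D(f)$, so we must show that $D(f)>0$.

Differentiating the equilibrium equations gives, for every $\tilde f$,

$$\mathfrak b(f,\tilde f)=\mu_1D(\tilde f)+\sum_tm_t\big\langle G_{>t},G\overline{\tilde F}\big\rangle=\mu_1D(\tilde f)+O(\|G\|\|\tilde f\|). \tag{24}$$

Suppose that $D(f)\le0$. Taking $\tilde f=f$ and using (22) gives $\mathcal E(f)^{1/2}\le C\|G\|$. Then (23) and (24) give

$$\mu_1D(\tilde f)\le CL\|G\|\|\tilde f\|\qquad\text{for all }\tilde f.$$

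By part 2 of Lemma 5, there is $j_0=\lfloor cN_0\rfloor$ such that, for $j\le j_0$,

$$\langle G,z^jG\rangle=\|G\|^2-\tfrac12\|(1-z^j)G\|^2\ge\tfrac12\|G\|^2.$$

Take $\tilde f_j=1$ for $j\le j_0$ and $\tilde f_j=0$ otherwise. Then $\mu_1\sqrt{j_0}\,\|G\|\le CL$, and hence $\mu_1\le CL$. But $\mu_1\ge c/\kappa$ by (18), while $L\le C\sqrt{s/\kappa}$. This is a contradiction for small $\kappa$, which proves part 3. ∎

## References

[1] A. Naha and S. Dey, "Policy gradient-based model free optimal LQG control with a probabilistic risk constraint," arXiv:2403.16767, 2024.

[2] D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra and M. Riedmiller, "Deterministic policy gradient algorithms," *ICML*, 2014.

[3] T. P. Lillicrap et al., "Continuous control with deep reinforcement learning," *ICLR*, 2016.

[4] M. Fazel, R. Ge, S. Kakade and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

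[5] G. Schildbach, P. Goulart and M. Morari, "Linear controller design for chance constrained systems," *Automatica*, vol. 51, 2015.

[6] T. Degris, M. White and R. S. Sutton, "Off-policy actor-critic," *ICML*, 2012.

[7] E. Imani, E. Graves and M. White, "An off-policy policy gradient theorem using emphatic weightings," *NeurIPS*, 2018.

[8] E. Graves, E. Imani, R. Kumaraswamy and M. White, "Off-policy actor-critic with emphatic weightings," arXiv:2111.08172, 2021.

[9] Y. Liu, A. Swaminathan, A. Agarwal and E. Brunskill, "Off-policy policy gradient with state distribution correction," arXiv:1904.08473, 2019.

[10] R. H. Strotz, "Myopia and inconsistency in dynamic utility maximization," *Review of Economic Studies*, vol. 23, 1955.

[11] J. Kleinberg, S. Oren and M. Raghavan, "Planning problems for sophisticated agents with present bias," arXiv:1603.08177, 2016.

[12] R. E. Kalman, "When is a linear control system optimal?" *Journal of Basic Engineering*, vol. 86, 1964.

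[13] A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.

[14] M. N. Spijker, "On a conjecture by LeVeque and Trefethen related to the Kreiss matrix theorem," *BIT*, vol. 31, 1991.
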